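# Complete expected improvement beyond the normal distribution: a classification of analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified complete expected improvement (mCEI) algorithm of Chen and Ryzhov learns the optimal budget allocation for normal samples, and it decides when to sample the current leader from rescaled sample counts alone. We determine how far this design extends for three or more alternatives whose light-tailed distributions depend analytically on their means. It succeeds if one change of variable makes all the rate functions quadratic. Otherwise, every test of rescaled counts with a decision boundary of measure zero misses the optimal allocation on almost every instance, however the other alternatives are chosen. If the means may range over the whole interval spanned by the output, exactly two kinds of distribution qualify, up to shift and reflection: normal laws and Poisson sums of exponentials. If all exponential moments are finite, only normal laws qualify. An example shows that some such condition is needed.

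*Keywords:* Ranking and selection; expected improvement; large deviations rate; characterization of distributions

*2020 Mathematics Subject Classification:* Primary 62F07; Secondary 60F10, 62E10

## 1. Introduction

Ranking and selection concerns $M$ alternatives with unknown means $\mu_1,\dots,\mu_M$. A budget of independent samples is divided among them, and the one with the largest sample mean is declared best. The aim is to make it as likely as possible that this is the true maximizer $j^*$. The problem goes back to [2]; see [8] for a survey.

Glynn and Juneja [7] found the fixed proportions $\alpha^*$ under which the error probability decays fastest. For normal samples with standard deviations $\lambda_j$, they are determined by two conditions.

- Total balance:
$$\Big(\frac{\alpha^*_{j^*}}{\lambda_{j^*}}\Big)^2=\sum_{j\ne j^*}\Big(\frac{\alpha^*_j}{\lambda_j}\Big)^2. \tag{1.1}$$
- Individual balance:
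$$\frac{(\mu_{j^*}-\mu_j)^2}{\lambda_{j^*}^2/\alpha^*_{j^*}+\lambda_j^2/\alpha^*_j}\quad\text{is the same for all }j\neq j^*. \tag{1.2}$$

The gaps between the means do not appear in (1.1). Chen and Ryzhov [3] built mCEI on this fact. Their algorithm substitutes the sample counts into (1.1) and samples the current leader when the left side is too small. Otherwise it picks a competitor by the complete expected improvement criterion of [14]. They proved that its proportions converge to $\alpha^*$ for normal samples, and noted that sample standard deviations may replace the $\lambda_j$.

For other distributions, the known algorithms that attain $\alpha^*$ by balancing evaluate estimated rate functions or divergences for pairs of alternatives [1], [4]. The randomized rule of Qin and You [12] likewise needs only counts and variances in the normal case, while its general form depends on the estimated means. We ask whether the extra dependence is necessary. One could transform the sample means, replace the standard deviations by other scale estimates, or replace the sum of squares in (1.1) by any other function.

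Our main contribution is to settle this question for analytic models with $M\ge3$. Such a modification can work if and only if a single transformation makes every rate function exactly quadratic, and in that case mCEI itself works on the transformed sample means. We then classify the distributions with this property under either of two natural conditions. If the output stays within the closure of the interval of possible means, there is one non-normal solution: the compound Poisson law with exponential jumps, for which mCEI should be applied to the square roots of the sample means. If all exponential moments are finite, there is none. We also show that, for Bernoulli samples, every monotone homogeneous test of the raw counts loses half of the optimal static exponent in the worst case.

It was already known that the normal allocation can be suboptimal for other distributions [7], that it is nearly optimal when the means are close [16], and that giving half of the budget to the best alternative costs at most a factor of two [13]. Those results evaluate particular allocations. Ours exclude a whole class of rules and identify the exceptions, and we know of no earlier classification of this kind. As in [3], our statements concern limiting allocations. The error probability of an adaptive policy is a separate matter [10], [18].

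## 2. Preliminaries

Let $U\subseteq\mathbb R$ be an open interval. A *model* assigns to each alternative $j$ a known family $\{P_{j,m}:m\in U\}$, where $P_{j,m}$ has mean $m$ and variance $V_j(m)>0$. Write $\Lambda_j(\xi,m)$ for its cumulant generating function and $I_j(x,m)=\sup_\xi\{\xi x-\Lambda_j(\xi,m)\}$ for its rate function. The following is assumed throughout.

**Assumption 2.1.** For every $j$:

(a) for each $m\in U$, $\Lambda_j(\cdot,m)$ is finite on an open interval containing $0$, on which its derivative takes every value in $U$;

(b) $I_j$ is real analytic on $U\times U$.

The normal, Bernoulli, Poisson, gamma and inverse Gaussian families satisfy this assumption when any second parameter is known. By Legendre duality, $\partial_x^2I_j>0$ on $U\times U$, and at $x=m$ we have $I_j=\partial_xI_j=0$ and $\partial_x^2I_j=1/V_j(m)$. Moreover,
$$\Lambda_j(\xi,m)=\xi x-I_j(x,m)\qquad\text{when }\xi=\partial_xI_j(x,m),\ x\in U. \tag{2.1}$$
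Thus $I_j(\cdot,m)$ on $U$ determines $\Lambda_j(\cdot,m)$ near $0$, and hence determines $P_{j,m}$.

Let $\Sigma=\{\alpha\in(0,\infty)^M:\sum_j\alpha_j=1\}$, and let $\Omega_b$ be the convex open set of $\mu\in U^M$ with $\mu_b>\mu_j$ for all $j\ne b$. For $\mu\in\Omega_b$, the error exponent of the static allocation $\alpha\in\Sigma$ is [7]
$$\Gamma(\alpha,\mu)=\min_{j\ne b}\ \min_{\mu_j\le x\le\mu_b}\{\alpha_bI_b(x,\mu_b)+\alpha_jI_j(x,\mu_j)\}. \tag{2.2}$$
Put $\Gamma^*(\mu)=\sup_\alpha\Gamma(\alpha,\mu)$. The optimality conditions below are from [7]. We include a proof in Appendix A because we also need analyticity.

**Lemma 2.1.** *For $\mu\in\Omega_b$, the function $\Gamma(\cdot,\mu)$ has a unique maximizer $\alpha^*(\mu)\in\Sigma$, which is analytic in $\mu$. A vector $\alpha\in\Sigma$ equals $\alpha^*(\mu)$ if and only if the $M-1$ inner minima in (2.2) are equal and their minimizers $x_j$ satisfy*
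$$\sum_{j\ne b}\frac{I_b(x_j,\mu_b)}{I_j(x_j,\mu_j)}=1. \tag{2.3}$$

A policy begins by sampling every alternative once. After $n$ samples, let $N_j(n)$ be the count and $\theta_j(n)$ the sample mean of alternative $j$, and put $\alpha(n)=N(n)/n$. The *leader* $j_n^*$ maximizes $\theta_j(n)$, with ties broken arbitrarily.

A *scale estimator* $\hat\lambda_j(n)>0$ is a statistic of the samples of $j$ that converges almost surely to $\ell_j(\mu_j)$ as the number of these samples grows. The *scale function* $\ell_j:U\to(0,\infty)$ is required to be analytic. Examples are constants, sample standard deviations and plug-in values $\ell_j(\theta_j(n))$, each replaced by $1$ when zero or undefined. Let $\rho(n)\in\Sigma$ be proportional to the vector of rescaled counts $N_j(n)/\hat\lambda_j(n)$.

**Definition 2.1.** A policy *uses a count test* if there are scale estimators and fixed sets $E_1,\dots,E_M\subseteq\Sigma$, with boundaries of Lebesgue measure zero in $\Sigma$, such that the leader is sampled at stage $n$ if and only if $\rho(n)\in E_{j_n^*}$. The rule may be ignored on a set of stages that almost surely has density zero.

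The choice among the other alternatives is unrestricted. The exceptional stages allow for forced exploration.

## 3. Algorithm and main results

Call a model *quadratic* if there are analytic functions $\psi$ and $\lambda_1,\dots,\lambda_M$ on $U$, with $\psi'>0$ and $\lambda_j>0$, such that
$$I_j(x,m)=\frac{(\psi(x)-\psi(m))^2}{2\lambda_j(m)^2}\qquad\text{for all }j\text{ and all }x,m\in U. \tag{3.1}$$
Normal models are quadratic with $\psi(x)=x$. Shifting or reflecting all the outputs preserves the property.

For a second example, let $\mathrm{CP}(m,\beta)$ be the law of the sum of a Poisson$(m/\beta)$ number of independent exponential variables with mean $\beta$. This is the classical aggregate claims distribution. Its cumulant generating function is $m\xi/(1-\beta\xi)$ for $\xi<1/\beta$, which gives the familiar rate function
$$(\sqrt x-\sqrt m)^2/\beta,\qquad x>0. \tag{3.2}$$
Hence $P_{j,m}=\mathrm{CP}(m,\beta_j(m))$, with $\beta_j>0$ analytic, is a quadratic model on $(0,\infty)$ with $\psi(x)=\sqrt x$ and $\lambda_j^2=\beta_j/2$.

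For a quadratic model, extend $\psi$ to $\mathbb R$ in any measurable way and choose scale estimators with $\ell_j=\lambda_j$. Let $f(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. With $\psi(x)=x$, the following is the algorithm of [3].

**Algorithm 3.1.** (*mCEI on transformed sample means.*) At stage $n$, put $b=j_n^*$.

- Sample $b$ if
$$\big(N_b/\hat\lambda_b\big)^2<\sum_{j\ne b}\big(N_j/\hat\lambda_j\big)^2. \tag{3.3}$$
- Otherwise sample a $j\ne b$ that maximizes
$$v_j=\sigma_jf\Big(-\frac{|\psi(\theta_j)-\psi(\theta_b)|}{\sigma_j}\Big),\qquad \sigma_j^2=\frac{\hat\lambda_j^2}{N_j}+\frac{\hat\lambda_b^2}{N_b}.$$

This policy uses a count test. For $M\ge 3$, the first two theorems show that it succeeds in every model where any such policy does.

**Theorem 3.1.** (Sufficiency.) *In a quadratic model, Algorithm 3.1 satisfies $\alpha(n)\to\alpha^*(\mu)$ almost surely for every $\mu\in U^M$ with distinct coordinates.*

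**Theorem 3.2.** (Necessity.) *Let $M\ge3$, and let a policy use a count test with scale functions $\ell_j$. Unless the model is quadratic with each $\lambda_j$ a constant multiple of $\ell_j$,*
$$\mathbb P_\mu\big(\alpha(n)\to\alpha^*(\mu)\big)=0\qquad\text{for Lebesgue-almost every }\mu\in U^M.$$

Differentiating (3.1) twice at $x=m$ gives $\lambda_j=\psi'\sqrt{V_j}$. A count test based on sample standard deviations can therefore succeed only if $\psi$ is affine, that is, only if all the distributions are normal.

Theorem 3.2 leaves the question of which functions of the form (3.1) are rate functions of probability distributions.

**Theorem 3.3.** (Classification.)

(a) *Suppose that a model is quadratic and that, for some $j$, every $P_{j,m}$ is concentrated on the closure of $U$. Then either $U=\mathbb R$ and all distributions in the model are normal, or, after a common change of variable $x\mapsto\pm x+a$, we have $U=(0,\infty)$ and $P_{i,m}=\mathrm{CP}(m,\beta_i(m))$ for all $i$ and $m$.*

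(b) *Suppose that a model is quadratic and that, for some $j$, every $P_{j,m}$ has a moment generating function that is finite on $\mathbb R$. Then all distributions in the model are normal, however short $U$ is.*

(c) *For every $a>0$ and all constants $\lambda_j>0$, there is a quadratic model on $U=(a,ea)$ with $\psi=\log$.*

A single rate function in (3.1) determines $\psi$ up to an affine map. The laws in (c) are therefore of neither kind in (a), so the additional hypotheses in (a) and (b) cannot be dropped. Combining the three theorems gives the following.

**Corollary 3.1.** *Let $M\ge3$, and suppose that the output of some alternative always lies in the closure of $U$. If the distributions are all normal, or all of type $\mathrm{CP}$ after a common shift and possible reflection, then Algorithm 3.1 converges almost surely to $\alpha^*(\mu)$ whenever the means are distinct. In every other case, each policy that uses a count test has probability zero of converging to $\alpha^*(\mu)$, for almost every $\mu$.*

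By part (b), a single Bernoulli, Poisson or bounded alternative rules out all count tests on any interval $U$. The condition $M\ge3$ is needed. For two Laplace location families with the same scale, symmetry gives $\alpha^*=(1/2,1/2)$ for all $\mu$, and a count test attains this allocation.

Our last result measures the loss for tests that use no scale estimates. A *monotone test* samples the leader $b$ if and only if $N_b<h_b((N_j)_{j\ne b})$, where each $h_b:(0,\infty)^{M-1}\to(0,\infty)$ is continuous, nondecreasing and homogeneous of degree one. Test (3.3) with constant scales is an example.

**Theorem 3.4.** (Worst-case loss.) *Let $M\ge2$ and let all alternatives be Bernoulli, with $U=(0,1)$. For every policy using a monotone test and every $\eta>0$, there is a $\mu$ with distinct coordinates such that*
$$\limsup_{n\to\infty}\Gamma(\alpha(n),\mu)\le(\tfrac12+\eta)\,\Gamma^*(\mu)\quad\text{almost surely}.$$
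*Conversely, some policy using a monotone test satisfies $\lim_n\Gamma(\alpha(n),\mu)\ge\frac12\Gamma^*(\mu)$ almost surely for every $\mu$ with distinct coordinates.*

The converse is Russo's factor-of-two guarantee [13], adapted to (2.2).

## 4. Proofs of the main results

We label the best alternative $1$ and write $r_j(n)=N_j(n)/N_1(n)$ for $j\ge2$. We work on the almost sure event on which the sample mean and scale estimator of each alternative converge to their limits whenever that alternative is sampled infinitely often.

### 4.1. Proof of Theorem 3.1

The proof in [3] is written for normal samples, so we give a pathwise argument. It uses a lemma that is proved in Appendix A.

**Lemma 4.1.** *Let $h$ be positive, nondecreasing and homogeneous of degree one on $(0,\infty)^{M-1}$. Suppose that all counts diverge and that, for large $n$, alternative $1$ is sampled if and only if $h(r(n))>1+\varepsilon_n$, where $\varepsilon_n\to0$. Then $h(r(n))\to1$.*

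Let $A$ be the set of alternatives that are sampled infinitely often. Every $\hat\lambda_j(n)$ has a positive limit. If an alternative outside $A$ were the leader at a sufficiently late stage, (3.3) would hold and it would be sampled. So the leader eventually belongs to $A$. Since the means are distinct, it is eventually a fixed $b\in A$. Test (3.3) fails infinitely often, since otherwise only $N_b$ would grow.

Now $v_j\to0$ for $j\in A\setminus\{b\}$, whereas $v_j$ has a positive limit for $j\notin A$. An alternative outside $A$ would thus be chosen at every late failure of (3.3). Hence $A$ contains every alternative, and $b=1$.

Write $\lambda_j=\lambda_j(\mu_j)$ and $r_j^*=\alpha_j^*/\alpha_1^*$, and define
$$h(r)=\lambda_1\Big(\sum_{j\ge2}\frac{r_j^2}{\lambda_j^2}\Big)^{1/2},\qquad G_j(r_j)=\frac{(\psi(\mu_1)-\psi(\mu_j))^2}{2(\lambda_1^2+\lambda_j^2/r_j)}.$$
The substitution $y=\psi(x)$ turns (2.2) into the exponent for normal samples with means $\psi(\mu_j)$. By (1.1) and (1.2), $h(r^*)=1$ and the $G_j(r_j^*)$ have a common value $c^*$.

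Since $\hat\lambda_j(n)\to\lambda_j$, Lemma 4.1 applies and gives $h(r(n))\to1$. Therefore $\min_jr_j(n)/r_j^*\le1+o(1)$, and so $\min_jG_j(r_j(n))\le c^*+o(1)$. Because $\log f(-z)\sim-z^2/2$ as $z\to\infty$,
$$-\log v_j=(1+o(1))\,N_1(n)\,G_j(r_j(n)).$$

Along the stages at which $i\ge2$ is sampled, it follows that $G_i(r_i(n))\le c^*+o(1)$. As $G_i$ is strictly increasing, $r_i(n)\le r_i^*+o(1)$ along these stages. The ratio $r_i$ increases only at such stages, and then by $1/N_1(n)\to0$. Thus $\limsup_nr_i(n)\le r_i^*$ for every $i$. Together with $h(r(n))\to h(r^*)$, this forces $r(n)\to r^*$. ∎

### 4.2. Proof of Theorem 3.2

A count test can succeed only if the rescaled optimal allocations lie on its decision boundary. The main step is to show that, unless (3.1) holds with the given scales, these allocations fill an open set.

Fix $m_0\in U$, and multiply each $\ell_j$ by a constant so that $\ell_j(m_0)^2=V_j(m_0)$. This changes $\rho(n)$ and the sets $E_b$ by a fixed diffeomorphism of $\Sigma$. For $\mu\in\Omega_1$, define
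$$s_j^*(\mu)=\frac{\alpha_j^*(\mu)/\ell_j(\mu_j)}{\alpha_1^*(\mu)/\ell_1(\mu_1)},\qquad j=2,\dots,M.$$

**Proposition 4.1.** *If $M\ge3$ and $s^*(\Omega_1)$ has empty interior in $\mathbb R^{M-1}$, then (3.1) holds with $\lambda_j=\ell_j$.*

*Proof.* Choose $\psi$ with $\psi'=\ell_1/\sqrt{V_1}$. Put $W=\psi(U)$ and $u_0=\psi(m_0)$. We use the coordinates $y=\psi(x)$ and $u=\psi(m)$, and also regard $\ell_j$ as a function of $u$. Define
$$S_j(y,u)=\operatorname{sgn}(y-u)\,\ell_j(m)\sqrt{2I_j(x,m)},\qquad D_j=\partial_yS_j.$$
By Taylor's formula, $I_j(x,m)/(x-m)^2$ extends to a positive analytic function on $U\times U$. So $S_j$ is analytic on $W\times W$. Strict convexity gives $D_j>0$ off the diagonal, and on the diagonal
$$d_j(u):=D_j(u,u)=\frac{\ell_j(m)}{\psi'(m)\sqrt{V_j(m)}}>0.$$
Note that $d_1\equiv1$ and $d_j(u_0)=1$ for all $j$. It suffices to prove that every $D_j$ is identically $1$, for then $S_j=y-u$.

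*Step 1: instances with close means.* Let $s=(s_2,\dots,s_M)$ be a positive vector, let $u\in W$, and let $\varepsilon>0$ be small. For each $j\ge2$ we look for $p_j,q_j>0$ such that, with
$$y_j=u-\varepsilon p_j,\qquad u_j=y_j-\varepsilon q_j,\qquad t_j=s_j\ell_1(u)/\ell_j(u_j),$$
we have
$$(S_1D_1)(y_j,u)+t_j(S_jD_j)(y_j,u_j)=0,\qquad S_1(y_j,u)^2+t_jS_j(y_j,u_j)^2=\varepsilon^2. \tag{4.1}$$

Divide these equations by $\varepsilon$ and $\varepsilon^2$, respectively. They then extend analytically to $\varepsilon=0$, where they read
$$-p_j+\tau_jq_j=0,\qquad p_j^2+\tau_jq_j^2=1,\qquad\text{with }\ \tau_j=s_jd_j(u)^2\ell_1(u)/\ell_j(u).$$
The positive solution is
$$q_j=(\tau_j(1+\tau_j))^{-1/2},\qquad p_j=\tau_jq_j, \tag{4.2}$$
and the Jacobian determinant in $(p_j,q_j)$ is $-2\tau_j(p_j+q_j)\ne0$. Let $B\subset(0,\infty)^{M-1}$ be a closed ball and $J\subset W$ a compact interval containing $u_0$. By the implicit function theorem and compactness, (4.2) extends to a continuous positive solution on $B\times J\times[0,\varepsilon_0]$ for some $\varepsilon_0>0$. On this set define
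$$F(s,u,\varepsilon)=\sum_{j\ge2}s_j^2\,\frac{D_j(y_j,u_j)^2}{D_1(y_j,u)^2}-1.$$

For $\varepsilon>0$, consider the instance $\mu_1=\psi^{-1}(u)$, $\mu_j=\psi^{-1}(u_j)$, and the allocation with $\alpha_j/\alpha_1=s_j\ell_j(u_j)/\ell_1(u)$. Then
$$\alpha_1I_1(x,\mu_1)+\alpha_jI_j(x,\mu_j)=\frac{\alpha_1}{2\ell_1(u)^2}\big(S_1(y,u)^2+t_jS_j(y,u_j)^2\big).$$
The first equation in (4.1) says that $x_j=\psi^{-1}(y_j)$ minimizes this strictly convex function of $x$. The second says that the minimum does not depend on $j$. The first also gives
$$\frac{I_1(x_j,\mu_1)}{I_j(x_j,\mu_j)}=\frac{\ell_j(u_j)^2S_1(y_j,u)^2}{\ell_1(u)^2S_j(y_j,u_j)^2}=s_j^2\frac{D_j(y_j,u_j)^2}{D_1(y_j,u)^2}.$$
By Lemma 2.1,
$$\varepsilon>0\ \text{ and }\ F(s,u,\varepsilon)=0\quad\Longrightarrow\quad s\in s^*(\Omega_1). \tag{4.3}$$

*Step 2: $F$ vanishes on the unit sphere.* Let $\bar s$ be a positive vector of Euclidean norm one, and center $B$ at $\bar s$. Suppose that $F(\bar s,u,\varepsilon)>0$ for some $u\in J$ and $0<\varepsilon\le\varepsilon_0$. Choose $s'$ in the interior of $B$ with $|s'|<1$ and $F(s',u,\varepsilon)>0$. Since $F(s',u_0,0)=|s'|^2-1<0$, we have $F(s',u_0,\varepsilon')<0$ for some small $\varepsilon'>0$.

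Both inequalities persist for all $s$ near $s'$. For each such $s$, the function $F(s,\cdot,\cdot)$ has a zero on the segment from $(u,\varepsilon)$ to $(u_0,\varepsilon')$. By (4.3), $s^*(\Omega_1)$ contains a neighborhood of $s'$, contrary to the hypothesis. The case $F(\bar s,u,\varepsilon)<0$ is the same, with $|s'|>1$. Therefore
$$F(\bar s,u,\varepsilon)=0\qquad\text{for all }u\in J,\ 0\le\varepsilon\le\varepsilon_0. \tag{4.4}$$
At $\varepsilon=0$ this says that $\sum_j\bar s_j^2d_j(u)^2=1$. Since $\bar s$ and $J$ were arbitrary, $d_j\equiv1$ for every $j$.

*Step 3: there is no first correction term.* Near the diagonal we can now write
$$D_j(y,u)=1+\sum_{k\ge1}A_{jk}(u)(y-u)^k.$$
Suppose that some coefficient is not identically zero, and let $k\ge1$ be the least order at which this happens. Fix $u$ such that the numbers $A_j=A_{jk}(u)$, $1\le j\le M$, are not all zero. As $\varepsilon\to0$,
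$$D_1(y_j,u)=1+A_1(-\varepsilon p_j)^k+o(\varepsilon^k),\qquad D_j(y_j,u_j)=1+A_j(\varepsilon q_j)^k+o(\varepsilon^k).$$
Divide (4.4) by $2\varepsilon^k$, let $\varepsilon\to0$, and use (4.2). We obtain $\sum_{j\ge2}R_j(s_j)=0$ for every positive unit vector $s$, where
$$R_j(z)=\frac{z^2\,\pi_j(\tau)}{(\tau(1+\tau))^{k/2}},\qquad\pi_j(\tau)=A_j-A_1(-\tau)^k,\qquad\tau=\frac{\ell_1(u)}{\ell_j(u)}z.$$

Choose $j\ge2$ for which the polynomial $\pi_j$ is not zero. Because $M\ge3$, we may take $s_j=z$ and set all other coordinates equal to $\sqrt{(1-z^2)/(M-2)}$. This gives
$$R_j(z)=-\sum_{i\ne1,j}R_i\Big(\sqrt{(1-z^2)/(M-2)}\Big),\qquad0<z<1.$$
The right side is analytic and even on $(-1,1)$. The square of the left side is a constant multiple of the nonzero rational function
$$\tau^{4-k}\,\pi_j(\tau)^2/(1+\tau)^k,$$
which must therefore be even.

Let $n_\pm\ge0$ be the multiplicities of $\pm1$ as roots of $\pi_j$. An even rational function has the same order at $1$ and $-1$, so $2n_+=2n_--k$. Thus $k$ is even. But then $\pi_j$ is an even polynomial, so $n_+=n_-$ and $k=0$. This contradiction shows that all the $A_{jk}$ vanish. By analyticity, $D_j\equiv1$. □

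We can now prove the theorem. Under its hypothesis, Proposition 4.1 shows that $s^*(\Omega_1)$ has an interior point. By Sard's theorem, the Jacobian of $s^*$ has rank $M-1$ somewhere. One of its maximal minors is then a nonzero analytic function on the connected set $\Omega_1$, so it vanishes only on a null set. Elsewhere $s^*$ is locally a coordinate projection, up to a diffeomorphism. By Fubini's theorem, preimages of null sets under $s^*$ are null.

Let $\rho^*(\mu)\in\Sigma$ be proportional to $(1,s^*(\mu))$. It follows that $\rho^*(\mu)\notin\partial E_1$ for almost every $\mu\in\Omega_1$. Fix such a $\mu$, and suppose that $\alpha(n)\to\alpha^*(\mu)$ on some sample path. Then all counts diverge, the leader is eventually $1$, and $\rho(n)\to\rho^*(\mu)$. The outcome of the test is therefore eventually constant. Hence $\alpha_1(n)$ tends to $0$ or $1$, which contradicts $\alpha^*(\mu)\in\Sigma$.

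The same argument applies on each $\Omega_b$, and these sets cover $U^M$ up to a null set. ∎

### 4.3. Proof of Theorem 3.3

We first show that (3.1) prevents the moment generating function from having complex zeros. Parts (a) and (b) both follow from this. The construction for part (c) is in Appendix A.

Fix the alternative $j$ named in the hypothesis. Put $W=\psi(U)$, $g=\psi^{-1}$ and $c(u)=\lambda_j(g(u))^{-2}$. For $X_u\sim P_{j,g(u)}$, define
$$Z(\xi,u)=\mathbb E\,e^{\xi c(u)X_u},\qquad L(\xi,u)=c(u)^{-1}\log Z(\xi,u).$$

Let $u_0\in W$. Near $(0,u_0)\in\mathbb C^2$, the equation $y=u+\xi g'(y)$ has a holomorphic solution $y(\xi,u)$ with $y(0,u)=u$. For real arguments, (3.1) gives $\partial_xI_j(g(y),g(u))=c(u)\xi$. Hence, by (2.1),
$$L=\xi g(y)-\tfrac12(y-u)^2.$$
This formula extends $L$ and $Z=e^{cL}$ holomorphically near $(0,u_0)$. With subscripts denoting partial derivatives, it gives
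$$L_\xi=g(y),\qquad L_u=y-u=\xi g'(y),\qquad L=\xi L_\xi-\tfrac12L_u^2. \tag{4.5}$$

The next lemma is a simple case of the classical theory of separately analytic functions [17]. A proof is given in Appendix A.

**Lemma 4.2.** *Let $H$ be $\mathbb C$ or a half-plane $\{\operatorname{Re}\xi<a\}$ with $a>0$. Let $Z$ be holomorphic near $(0,u_0)$, with $u_0$ real, and suppose that $Z(\cdot,u)$ extends holomorphically to $H$ for all real $u$ near $u_0$. Then $Z_u(\cdot,u_0)$ extends holomorphically to $H$. If $H=\mathbb C$, then $Z$ extends holomorphically to $\mathbb C\times\Delta$ for some disc $\Delta$ centered at $u_0$.*

**Lemma 4.3.** *Let $Z$ be as defined above, and let $u\in\mathbb C$ be sufficiently close to $u_0$. If $Z(\cdot,u)$ and $Z_u(\cdot,u)$ extend holomorphically to $H$, then $Z(\cdot,u)$ has no zero in $H$.*

*Proof.* Near $\xi=0$, the last identity in (4.5) can be written as
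$$L-\frac{\xi Z_\xi}{cZ}+\frac1{2c^2}\Big(\frac{Z_u}Z-c'L\Big)^2=0.$$
For fixed $u$ this is a polynomial equation in $L$ of degree one or two. Its coefficients are meromorphic on $H$, and its leading coefficient is a nonzero constant. The equation persists when $L=c^{-1}\log Z$ is continued along paths that avoid the zeros of $Z(\cdot,u)$, which are isolated because $Z(0,u)=1$. Circling a zero repeatedly would produce infinitely many roots of the equation at a single point. This is impossible. □

*Proof of part (a).* Convexity of (3.1) in $x$ gives
$$\psi'(x)^2+(\psi(x)-u)\psi''(x)>0\qquad\text{for all }x\in U,\ u\in W.$$
So $\psi''\ge0$ if $W$ is unbounded below, and $\psi''\le0$ if $W$ is unbounded above. If $U=\mathbb R$, then $I_j(x,m)\to\infty$ as $|x|\to\infty$, and so $W=\mathbb R$. Thus $\psi$ is affine and all the distributions are normal.

Otherwise, after a shift and possibly a reflection, $U$ has left endpoint $0$ and $X_u\ge0$. A convex function cannot tend to $-\infty$ at a finite endpoint, so $W$ is bounded below. Normalize $\psi(0+)=0$ and put $Q=\psi^2/2$. This function is convex, being the limit of $(\psi-u)^2/2$ as $u\downarrow0$. In particular, $Q(x)/x\le Q'(x)$.

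Suppose that strict inequality holds at some $x_1\in U$, and choose
$$Q(x_1)/x_1<\xi_1<a<Q'(x_1).$$
For small $u>0$, the number $\xi(u)=(\psi(x_1)-u)\psi'(x_1)$ exceeds $a$. By (2.1), $L(\xi(u),u)\le\xi(u)x_1\le x_1Q'(x_1)$. Since $X_u\ge0$, the function $Z(\cdot,u)$ is holomorphic on $H=\{\operatorname{Re}\xi<a\}$, and its modulus there is at most $Z(\xi(u),u)$. By Lemmas 4.2 and 4.3, applied at each small $u>0$, the function $L(\cdot,u)$ extends holomorphically to $H$, with
$$\operatorname{Re}L(\xi,u)\le x_1Q'(x_1).$$

By Montel's theorem, $e^{L(\cdot,u)}$ converges to a holomorphic function on $H$ along some sequence $u\downarrow0$. For real $\xi<0$, Jensen's inequality gives $\xi g(u)\le L(\xi,u)\le0$, and $g(u)\to0$. The limit therefore equals $1$ on the negative axis, and hence on all of $H$. However, the definition of $I_j$ gives
$$L(\xi_1,u)\ge\xi_1x_1-\tfrac12(\psi(x_1)-u)^2\longrightarrow\xi_1x_1-Q(x_1)>0,$$
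a contradiction.

Thus $Q'(x)=Q(x)/x$ on $U$, so $\psi$ is a multiple of $\sqrt x$. By (3.1) and (3.2), every $P_{i,m}$ is of the form $\mathrm{CP}(m,\beta_i(m))$. These laws have unbounded support, so $U=(0,\infty)$. □

*Proof of part (b).* By Lemmas 4.2 and 4.3, $Z$ is holomorphic and has no zeros on $\mathbb C\times\Delta$, for a disc $\Delta$ about $u_0$ small enough that $c$ and $g'$ do not vanish on it. So $L$ extends holomorphically to $\mathbb C\times\Delta$. Since $L(0,u)=0$, the function $w=L_u/\xi$ does too.

Near $(0,u_0)$, (4.5) gives $w=g'(y)$, and implicit differentiation gives $y_\xi=g'(y)y_u$. Hence
$$w=g'(u+\xi w)\ \text{ near }(0,u_0),\qquad w_\xi=ww_u\ \text{ on }\mathbb C\times\Delta. \tag{4.6}$$

Take any $(\xi_1,u_1)\in\mathbb C\times\Delta$ and put $w_1=w(\xi_1,u_1)$. The function
$$\chi(\xi)=w\big(\xi,u_1-(\xi-\xi_1)w_1\big)-w_1$$
is defined on a disc or on $\mathbb C$. It vanishes at $\xi_1$ and satisfies $\chi'=w_u\chi$, so it vanishes identically. If $w_1=0$, this would give $g'(u_1)=w(0,u_1)=0$. Therefore $w$ has no zeros.

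Fix $u\in\Delta\setminus\{u_0\}$ and define the entire function
$$T(\xi)=\xi-\frac{u-u_0}{w(\xi,u_0)}.$$
The preceding paragraph shows that $w(T(\xi),u)=w(\xi,u_0)$. Thus $\xi=T(\xi)+(u-u_0)/w(T(\xi),u)$, so $T$ is injective. An injective entire function is affine. Hence $1/w(\cdot,u_0)$ is affine and has no zeros, which makes it constant.

By (4.6), $g'(u_0+\xi g'(u_0))=g'(u_0)$ for small $\xi$. So $g'$ is constant, $\psi$ is affine, and all the distributions are normal. ∎

### 4.4. Proof of Theorem 3.4

We prove the first statement here and the converse in Appendix A. For Bernoulli samples, the $j$th inner minimum in (2.2) equals
$$-(\alpha_1+\alpha_j)\log\big(\mu_1^t\mu_j^{1-t}+(1-\mu_1)^t(1-\mu_j)^{1-t}\big),\qquad t=\frac{\alpha_1}{\alpha_1+\alpha_j}. \tag{4.7}$$
It is at most $\min\{\alpha_1I_1(\mu_j,\mu_1),\ \alpha_jI_j(\mu_1,\mu_j)\}$. In particular, $\Gamma(\alpha(n),\mu)\to0$ on any path where some count stays bounded. On the remaining paths the leader is eventually $1$, and Lemma 4.1 gives $h_1(r(n))\to1$.

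Suppose first that $h_1(p)\le\sum_jp_j$ for all $p$. Then $\limsup_n\alpha_1(n)\le1/2$. Take $\mu_1=1/2$, so that $\Gamma(\alpha,\mu)\le\alpha_1\log2$ for all $\alpha$. As the other means tend to $0$, (4.7) tends to $\alpha_1\log2$ for each fixed $\alpha$. Thus $\liminf\Gamma^*(\mu)\ge\log2$, and sufficiently small distinct means give the claim.

Otherwise there is a positive vector $p$ with $\sum_{j\ge2}p_j=1$ and $h_1(p)>1$. By continuity we may take its coordinates distinct. Put $\mu_j=e^{-1/p_j}$ for $j\ge2$, and let $\mu_1$ exceed these values. Since $I_j(\mu_1,\mu_j)\le1/p_j$,
$$\Gamma(\alpha(n),\mu)\le e_n:=\min_{j\ge2}\alpha_j(n)/p_j.$$
We have $e_n\le1-\alpha_1(n)$. By monotonicity and homogeneity, we also have $e_n\le e_nh_1(p)\le\alpha_1(n)h_1(r(n))$. Hence $\limsup_ne_n\le1/2$.

As $\mu_1\to1$, (4.7) tends to $\alpha_j/p_j$ for each fixed $\alpha$. Taking $\alpha_j=(1-\alpha_1)p_j$ with $\alpha_1$ small shows that $\liminf\Gamma^*(\mu)\ge1$. Any $\mu_1$ sufficiently close to $1$ gives the claim. ∎

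## 5. Conclusion

The simplicity of mCEI rests on an identity among rescaled sampling proportions that does not involve the gaps between the means. In analytic models with at least three alternatives, such an identity exists only when the rate functions are quadratic in a common coordinate. If the means may range over the whole interval spanned by the output, the convergence theorem of [3] therefore extends to compound Poisson laws with exponential jumps, and no further. In the remaining models, the decision to sample the leader must use more than a count test, as it does in [1] and [4].

Two questions remain. One is whether analytic dependence on the mean can be weakened to continuity. The other is to describe all quadratic models outside cases (a) and (b) of Theorem 3.3, of which we have given one example.

## Appendix A. Additional proofs

### A.1. Proof of Lemma 2.1

We follow the one-dimensional reduction that Garivier and Kaufmann [6] used for the fixed-confidence allocation. Take $b=1$ and suppress the second argument of each $I_j$.

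For $r>0$, let $G_j(r)=\min_x\{I_1(x)+rI_j(x)\}$. The minimizer $x_j(r)$ solves $I_1'+rI_j'=0$, so it is analytic in $(r,\mu)$. It has derivative $-I_j'/(I_1''+rI_j'')<0$ and moves from $\mu_1$ to $\mu_j$ as $r$ goes from $0$ to $\infty$. Hence $G_j'=I_j(x_j)>0$ and $G_j''<0$, and $G_j$ maps $(0,\infty)$ onto $(0,I_1(\mu_j))$. Its inverse $r_j(c)$ is analytic in $(c,\mu)$, and $r_j''>0$.

Given $\alpha\in\Sigma$, put $c=\min_jG_j(\alpha_j/\alpha_1)$. Then $0<c<\bar c:=\min_jI_1(\mu_j)$, and
$$\Gamma(\alpha,\mu)=\alpha_1c\le\frac{c}{1+\sum_jr_j(c)},$$
with equality exactly when all the $G_j(\alpha_j/\alpha_1)$ are equal. The derivative of the right side has the sign of $1-K(c)$, where
$$K(c)=\sum_{j\ge2}\big(cr_j'(c)-r_j(c)\big)=\sum_{j\ge2}\frac{I_1(x_j)}{I_j(x_j)}.$$
We have $K(0+)=0$, $K(\bar c-)=\infty$ and $K'=c\sum_jr_j''>0$. The equation $K(c)=1$ thus has a unique root, which gives the unique maximizer. The root is analytic in $\mu$ by the implicit function theorem. □

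### A.2. Proof of Lemma 4.1

Write $h_n=h(r(n))$. One sample changes each coordinate of $r(n)$ by a factor of at most $1+1/\min_jN_j(n)$, so $h_{n+1}/h_n\to1$.

Let $k<n$ be the last stage at which an alternative other than $1$ was sampled. Then $k\to\infty$ with $n$, and $h_n\le h_{k+1}\le(1+o(1))(1+\varepsilon_k)$. If $k<n$ is instead the last stage at which $1$ was sampled, then $h_n\ge h_{k+1}\ge(1-o(1))(1+\varepsilon_k)$. □

### A.3. Proof of Lemma 4.2

We use Hartogs' lemma [9, Theorem 1.6.13]: if subharmonic functions $v_n$ on a domain are uniformly bounded above and $\limsup_nv_n\le C_0$ pointwise, then for each $\eta>0$ and each compact subset, $v_n\le C_0+\eta$ on that subset for all large $n$.

In the half-plane case, substitute $\xi=2a\zeta/(1+\zeta)$, which maps the unit disc onto $H$, and put $R=1$. If $H=\mathbb C$, put $\zeta=\xi$ and $R=\infty$. Expand $Z=\sum_na_n(u)\zeta^n$. On a neighborhood of a small closed disc $\bar\Delta$ about $u_0$, the functions $v_n=n^{-1}\log|a_n|$, $n\ge1$, are subharmonic or identically $-\infty$. By Cauchy's estimates, they are bounded above by some $C>0$. By hypothesis, $\limsup_nv_n\le-\log R$ on the real diameter.

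For nonreal $u\in\Delta$, let $\omega(u)>0$ be the harmonic measure of the diameter, seen from $u$ in the half-disc containing $u$. Subharmonicity and Fatou's lemma give
$$\limsup_nv_n(u)\le-\omega(u)\log R+(1-\omega(u))C.$$

If $R=\infty$, Hartogs' lemma shows that $v_n\to-\infty$ locally uniformly on $\Delta$. The series then converges locally uniformly on $\mathbb C\times\Delta$, which proves both assertions.

If $R=1$, note that $\omega(u)\to1$ as $u\to u_0$. For each $\eta>0$, Hartogs' lemma gives $|a_n|\le e^{\eta n}$ on some fixed disc about $u_0$ for all large $n$. By Cauchy's estimate, $\limsup_n|a_n'(u_0)|^{1/n}\le1$. Hence $Z_u(\cdot,u_0)=\sum_na_n'(u_0)\zeta^n$ converges on the unit disc. □

### A.4. Proof of Theorem 3.3(c)

The construction uses the known connection between Lambert's function and infinite divisibility; see [11]. There is a totally skewed stable variable $S$ of index one with $\mathbb Ee^{-\gamma S}=\gamma^\gamma$ for all $\gamma>0$ [15, Proposition 1.2.12]. Define a measure $\nu$ on $(0,\infty)$ by
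$$\int\varphi\,d\nu=\mathbb E\int_0^1\varphi(ve^{-S})\,\frac{\log(1/v)}{v}\,dv.$$
Its $n$th moment is $n^{n-2}$ for each $n\ge1$. In particular, $\nu$ is the Lévy measure of a driftless subordinator $(Y_t)$. We have $\log\mathbb Ee^{zY_t}=tC(z)$, where $C$ is analytic on $(-\infty,1/e)$ and $C(z)=\sum_{n\ge1}n^{n-2}z^n/n!$ for $|z|<1/e$.

For $z<1/e$, let $T(z)<1$ solve $Te^{-T}=z$. Near $0$ we have $T(z)=\sum_{n\ge1}n^{n-1}z^n/n!$ [5]. Hence $C'=T/z=e^T$ and $C=T-T^2/2$, first near $0$ and then on $(-\infty,1/e)$ by analyticity.

Let $P_{j,m}$ be the law of $m\lambda_j^2Y_{1/\lambda_j^2}$. Then $\Lambda_j(\xi,m)=\lambda_j^{-2}C(z)$ with $z=m\lambda_j^2\xi$. Its derivative $x=me^{T(z)}$ equals $m$ at $\xi=0$ and takes every value in $(0,em)$. This interval contains $U=(a,ea)$ whenever $m\in U$. Finally,
$$I_j(x,m)=\frac{zC'(z)-C(z)}{\lambda_j^2}=\frac{T^2}{2\lambda_j^2}=\frac{(\log x-\log m)^2}{2\lambda_j^2}.$$
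So Assumption 2.1 and (3.1) both hold. □

### A.5. Proof of the converse in Theorem 3.4

Use the test with $h_b=\sum_{j\ne b}N_j$. When it fails for the $k$th time, sample a least-sampled nonleader if $k$ is a perfect square or $\theta(n)\notin\bigcup_b\Omega_b$. Otherwise sample a nonleader that minimizes $N_j(n)/\alpha_j^*(\theta(n))$.

As in Section 4.1, the leader is eventually a fixed alternative that is sampled infinitely often, and the test fails infinitely often. The stages with square $k$ then make all counts diverge. Thus $\alpha^*(\theta(n))\to\alpha^*(\mu)$, and Lemma 4.1 gives $\alpha_1(n)\to1/2$.

Only $O(\sqrt n)$ of the first $n$ stages use the least-sampled rule. Considering the last stage, if any, at which $i$ was chosen by the ratio rule gives $N_i(n)/\alpha_i^*\le N_j(n)/\alpha_j^*+o(n)$ for all $i,j\ge2$. Hence $\alpha_j(n)\to\alpha_j^*/(2(1-\alpha_1^*))$ for $j\ge2$. The limiting allocation is at least $\alpha^*/2$ in every coordinate. The claim follows because (2.2) is continuous, nondecreasing and homogeneous in $\alpha$. □
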